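\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{ }{\thmnote{#3}}
\theoremstyle{citing}
\newtheorem*{cit}{}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Arm}{\mathrm{Arm}}
\newcommand{\Arch}{\mathrm{Arch}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PHB}{P_{\rm HB}}
\newcommand{\PSB}{P_{\rm SB}}
\newcommand{\PSW}{P_{\rm SW}}

\title{Duality for random-cluster dynamics on surfaces:\\
the optimal genus factor for $q>4$}
\author{Claude}
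\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Ullrich showed that the spectral gap of the heat-bath dynamics for the
random-cluster model on a graph of genus $g$ is at most $q^{8g}$ times the
gap for the dual model. We ask how far this can be improved. The factor can
be lowered to $q^{2g}$ for all $q\ge1$. We prove that $q^{2g}$ is the exact
worst case for every real $q>4$, every $p\in(0,1)$ and every $g\ge1$.
For $q>4$ we also construct graphs of genus $g$ and size $\mathrm{poly}(g)$
on which the heat-bath, single-bond and (for integer $q$) Swendsen--Wang
dynamics have gap at least $1/\mathrm{poly}(g)$, while the dual gaps are at
most $\mathrm{poly}(g)\,q^{-2g}$.

For every integer $q\ge3$ we show that some exponential loss is unavoidable.
Hence, for these $q$, logarithmic genus is exactly the limit up to which
duality always preserves rapid mixing. Our examples do not have bounded
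degree. The main tool is a planar gadget, available for all $q>4$, whose
terminals are nearly always either all connected or all separated.
\end{abstract}

\section{Introduction and results}

This paper is about the effect of Kramers--Wannier duality on the speed of
Markov chains for the \emph{random-cluster model}. Given a connected graph
$G=(V,E)$ with $m$ edges, $p\in(0,1)$ and a real $q\ge1$, this model is the
probability measure
\[
\mu(A)\;\propto\;\Bigl(\frac p{1-p}\Bigr)^{|A|}q^{c(A)},\qquad A\subset E,
\]
where $c(A)$ counts the components of $(V,A)$. Edges in $A$ are called
\emph{open}.

We consider three chains. The \emph{heat-bath dynamics} $\PHB$ resamples a
uniformly chosen edge from its conditional law. The \emph{single-bond
dynamics} $\PSB$ is a close variant. For integer $q$, the
\emph{Swendsen--Wang dynamics} $\PSW$ gives each component a random one of
$q$ colors and then resamples all edges given the colors. We write
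$\lambda(P)$ for the spectral gap. A chain is \emph{rapidly mixing} on a
family of graphs if $1/\lambda(P)$ is bounded by a polynomial in $m$.

Suppose that $G$ is embedded in the orientable surface $\Sg_g$ of genus $g$.
All our embeddings are cellular, that is, every face is a disc. The
\emph{dual model} lives on the dual graph $G^\dag$ and has parameters
$p^*=q(1-p)/(p+q(1-p))$ and $q$. We mark its chains with a dagger. The
\emph{genus} of $G$ is the least $g$ for which an embedding exists. For such
a minimum genus embedding, Ullrich \cite[Thm.~5.14]{U} proved
\begin{equation}\label{eq:ullrich}
\lambda(\PHB)\;\le\;q^{8g}\,\lambda(\PHB^\dag),
\end{equation}
and he deduced similar bounds for the other two chains. The case $g=0$ is
the step that takes his rapid mixing theorem for the square lattice from
high to low temperatures.

As noted in \cite[Remark~5.11]{U}, the bound \eqref{eq:ullrich} transfers
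rapid mixing only when $g=O(\log m)$. It comes from a pointwise comparison
of two measures, and such comparisons can be very wasteful. For $q=2$, for
instance, both chains mix rapidly whatever the genus, by Guo and Jerrum
\cite{GuJ}. So it is natural to ask for the true dependence on $g$. Our
first result answers this for $q>4$.

\begin{cit}[Theorem~\ref{th:exact}]
Let $p\in(0,1)$ and $q\ge1$. Every graph embedded in $\Sg_g$ satisfies
\[
q^{-2g}\;\le\;\frac{\lambda(\PHB)}{\lambda(\PHB^\dag)}\;\le\;q^{2g}.
\]
If $q>4$ and $g\ge1$, then the infimum and supremum of this ratio over
simple graphs of genus $g$, embedded in $\Sg_g$, are $q^{-2g}$ and $q^{2g}$.
\end{cit}

The inequalities only need more careful bookkeeping in Ullrich's argument.
The content of the theorem is that they cannot be improved by any constant
factor, even on the torus. The second result shows that the full exponential
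loss occurs on small graphs, with one of the two models mixing rapidly.

\begin{cit}[Theorem~\ref{th:poly}]
Let $q>4$ and $p\in(0,1)$. There is $C=C(p,q)$ such that for every $g\ge2$
some simple graph of genus $g$ with at most $g^C$ edges has an embedding in
$\Sg_g$ with
\[
\lambda(P)\;\ge\;g^{-C}\qquad\text{and}\qquad
\lambda(P^\dag)\;\le\;g^{C}q^{-2g}
\]
for $P=\PHB$, for $P=\PSB$ and, if $q$ is an integer, for $P=\PSW$.
There are also such graphs with the roles of $P$ and $P^\dag$ exchanged.
\end{cit}

A much simpler construction covers $q=3$ and $q=4$ as well, with an
unspecified exponential rate (Theorem~\ref{th:three}). It has the following
consequence.

\begin{cit}[Corollary~\ref{coro:log}]
Let $q\ge3$ be an integer, $p\in(0,1)$ and $\omega(m)\to\infty$. For all
large $m$ there are graphs with $m$ edges and genus at most
$\omega(m)\log m$, with minimum genus embeddings, such that all three chains
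mix rapidly on these graphs and none does for the dual models.
\end{cit}

We do not determine the optimal factor for $1<q\le4$. For the single-bond
and Swendsen--Wang dynamics we determine it only up to polynomial factors.
We make no attempt to bound the degrees of our graphs.

To our knowledge, no lower bound on the factor in \eqref{eq:ullrich} has
been given before. The closest results are the following. Slow mixing at
the critical point of the two-dimensional torus is known for large $q$
\cite{BCT} and for all $q>4$ \cite{GL}, but that model is self-dual.
Blanca, Gheissari and Vigoda \cite{BGV} showed, for $q>2$ and suitable
small $p$, that non-planar identifications of boundary vertices of a box
can cause stretched exponential mixing times. Their idea is to plant a slow
mean-field model, and Theorem~\ref{th:three} is in the same spirit. It does
not give the sharp rate. Another inequality of \cite{U}, between
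Swendsen--Wang and single-spin dynamics, was recently brought to its optimal
order on graphs of bounded degree \cite{BGPZ}.

Let us explain what is needed to reach $q^{2g}$. The primal and dual
measures differ by a factor $q$ for each independent homology class carried
by open cycles. So essentially all $2g$ classes must be present in a
metastable state, and absent at the bottleneck that protects it. No genus is
left over for building that bottleneck, and we build it in the plane.

Goldberg and Jerrum \cite{GoJ} used the first-order transition on the
complete graph to construct, for $q>2$, gadgets whose terminals are nearly
always all connected or all separated. In Section~\ref{sec:switch} we
construct \emph{planar} gadgets of this kind for all $q>4$. Their width is
logarithmic in the inverse error. In Section~\ref{sec:ident} we assemble
them into a planar system in which a single rigid interface moves in a
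potential of our choice. Section~\ref{sec:genus} places this system on a
surface.

\section{Detailed introduction}

This section fixes the notation and lists the results that we use without
proof. Constants $c,C>0$ may depend on $p$ and $q$ and may change from line
to line.

\subsection{The model}

Graphs are connected and may have loops and parallel edges. In intermediate
steps we allow edge \emph{weights} $w_e>0$, with
$\mu(A)\propto q^{c(A)}\prod_{e\in A}w_e$. An edge with parameter $s$ has
weight $s/(1-s)$. Given all other edges, it is open with a probability in
\begin{equation}\label{eq:energy}
\Bigl[\frac{s}{s+q(1-s)},\ s\Bigr],
\quad\text{an interval of length at most }(q-1)s(1-s).
\end{equation}
We freely use the FKG inequality, the domain Markov property and the
comparison between boundary conditions; see \cite{G}.

A \emph{gadget} is a weighted graph drawn in a closed disc that meets the
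boundary circle in $K\ge2$ vertices, its \emph{terminals}. Each $A$ induces
a partition of the terminals by connectivity. For a partition $\xi$ put
\[
Z(\xi)=\sum_{A\text{ inducing }\xi}
q^{\#\{\text{components without a terminal}\}}\prod_{e\in A}w_e .
\]
The partition with one class is called $\on$, and the partition into
singletons is called $\off$. All others are \emph{defects}. The
\emph{activity} of the gadget is $Z(\on)/Z(\off)$.

The \emph{linear width} of a graph is the minimum, over orderings of its
edges, of the largest number of vertices that meet both an initial segment
and its complement. The \emph{width} of a gadget is defined in the same way,
but terminals are not counted.

A \emph{network} is a gadget with two terminals whose edges all have
parameter $p$. Replace an edge of a graph by a network of activity $w$, and
call that edge open if the network is on. The resulting law is the
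random-cluster measure in which the edge has weight $w$. We use two kinds of
networks. \emph{Type~P} consists of parallel paths of length at least $3$.
\emph{Type~S} is a series of bundles, each with at least $3$ parallel edges.
Replacing all edges of an embedded graph by type~P networks makes the graph
simple. Replacing them by type~S networks makes its dual simple.

\begin{lemma}\label{lemma:network}
Let $w$ range over a fixed compact subset of $(0,\infty)$ and let
$\delta\in(0,1)$. There are networks of either type with at most
$C\delta^{-2}$ edges and activity in $[e^{-\delta}w,e^{\delta}w]$.
Replacing the edges of a gadget by such networks increases its width by at
most $4$.
\end{lemma}

\begin{proof}
By the series and parallel laws, $\log(1+w)$ is additive in parallel and
$\log(1+q/w)$ is additive in series. So the value $x_\ell$ of $\log(1+w)$
for a path of length $\ell$ decays geometrically. Take the least $\ell\ge3$
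with $x_\ell\le c\delta$, and put $\lceil\log(1+w)/x_\ell\rceil$ such paths
in parallel. For type~S, exchange series and parallel. For the width, list
each network path by path or bundle by bundle.
\end{proof}

\subsection{The dynamics}

For a strictly positive measure $\pi$ on the subsets of $E$, not necessarily
normalized, set
\begin{align*}
\EE_\pi(f)&=\sum_{e\in E}\sum_{A\not\ni e}
\frac{\pi(A)\,\pi(A\cup e)}{\pi(A)+\pi(A\cup e)}\bigl(f(A\cup e)-f(A)\bigr)^2,\\
\Var_\pi(f)&=\min_{x\in\mathbb R}\sum_A\pi(A)\bigl(f(A)-x\bigr)^2 .
\end{align*}
Let $\gamma(\pi)$ be the minimum of $\EE_\pi(f)/\Var_\pi(f)$ over
non-constant $f$. It does not depend on the normalization. We write
$\gamma(G)$ for $\gamma(\mu)$, and $\gamma^\dag(G)$ for the same quantity in
the dual model. Since $\PHB$ is an average of projections,
\[
\gamma(G)=m\,\lambda(\PHB),\qquad\gamma^\dag(G)=m\,\lambda(\PHB^\dag).
\]
Testing with the indicator of one edge shows $\gamma(\pi)\le1$, with
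equality if $|E|=1$. For a product measure, $\gamma$ is the minimum over the
factors. The next lemma is the perturbation argument of Holley and Stroock
\cite{HS}.

\begin{lemma}\label{lemma:HS}
If $\pi\le\pi'\le M\pi$ pointwise, then
$M^{-1}\le\gamma(\pi')/\gamma(\pi)\le M$.
\end{lemma}

\begin{proof}
Both $\EE_\pi(f)$ and $\Var_\pi(f)$ are increasing and homogeneous of degree
one in $\pi$.
\end{proof}

The single-bond dynamics picks a uniform edge. It declares the edge open
with probability $p$ if its endpoints are connected in the current
configuration, and with probability $p/q$ otherwise. We need this chain and
$\PSW$ only through (K1) below.

\subsection{Known results}

Let $p_c=\sqrt q/(1+\sqrt q)$.

\begin{itemize}
\item[(K1)] \cite[Lemmas 2.6 and 2.7, Thm.~4.8]{U}. We have
$\lambda(\PHB)/q\le\lambda(\PSB)\le\lambda(\PHB)$. For integer $q$ and
$m\ge3$,
\[
\lambda(\PSB)\le\lambda(\PSW)\le8m\log m\;\lambda(\PSB),
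\]
and the Swendsen--Wang chains on edge sets and on colorings have the same
gap.

\item[(K2)] Ge and \v Stefankovi\v c \cite{GS}, in the form of
\cite[Thm.~2.19]{U}. If $q\ge1$ and $G$ has linear width $\ell$, then
$\lambda(\PSB)\ge(2q^{\ell+1}m^2)^{-1}$. Hence
$\gamma(G)\ge(2q^{\ell+1}m)^{-1}$.

\item[(K3)] \cite[Thm.~1.2 and the comment after it]{DGHMT}. Let $q>4$.
Under the free measure on $\Z^2$ at $p_c$, the origin is connected to
distance $R$ with probability at most $Ce^{-cR}$. By duality the same holds
for dual paths under the wired measure.

\item[(K4)] \cite[Thms.~1.2 and 1.3]{DRT}; see also \cite{BDC}. For a
parameter $s<p_c$, the center of a ball of radius $R$ in $\Z^2$ is connected
to its boundary with probability at most $e^{-c(s)R}$, under any boundary
condition. By duality the same holds for dual paths when $s>p_c$.

\item[(K5)] \cite[Thm.~1.2]{CGG}. For each integer $q\ge3$ there is a
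non-empty interval $(\beta_u,\beta_h)$ with the following property. For each
$\beta$ in it, the Swendsen--Wang dynamics with parameter $1-e^{-\beta}$ on
a random cubic graph with $n$ vertices has mixing time $e^{\Omega(n)}$ with
high probability. By \cite[Cor.~2.8]{U} its gap is then $e^{-\Omega(n)}$.

\item[(K6)] \cite{X}. Every $4$-edge-connected graph, parallel edges
allowed, has an embedding with at most two faces in some $\Sg_g$.
\end{itemize}

\section{Planar switches}\label{sec:switch}

Throughout this section $q>4$. A \emph{$(K,a,\eps)$-switch} is a gadget with
$K$ terminals and activity $a$ such that
\[
\sum_{\xi\text{ defect}}Z(\xi)\;\le\;\eps\,Z(\off).
\]

\begin{theorem}\label{th:switch}
There are $k_0\ge3$ and $C$, depending only on $q$, with the following
property. For every $k\in\{k_0,2k_0,4k_0,\dots\}$ and every $a\in[1,q^{4k}]$
there is a $(4k,a,q^{-4k})$-switch with at most $q^{Ck}$ edges, width at
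most $Ck$ and all weights in $[1/C,C]$.
\end{theorem}

We first obtain switches with no control on their size, and then improve
them by a recursion. The difficulty in the first step is that the terminals
must lie on one face, and a long free or wired boundary selects one of the
two critical phases. We therefore begin by finding a boundary along which
both phases survive.

\subsection{Two phases along a wall}

Consider the half-plane $\Z\times\Z_{\ge0}$ and call its bottom row the
\emph{floor}. Floor edges have parameter $t$ and all other edges have
parameter $s$. Let $B_R=[-R,R]\times[0,R]$, and let $\partial B_R$ be the
union of its left, top and right sides. Write $\phi^0_{R,s}$ for the free
measure on $B_R$, and $\phi^1_{R,s}$ for the measure with $\partial B_R$
wired. If a graph contains $B_R$, attached only through $\partial B_R$, then
its measure on $B_R$ lies stochastically between these two.

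As $R\to\infty$ the measures converge monotonically to limits $\phi^0_s$ and
$\phi^1_s$, which are invariant under horizontal shifts. The limits are also
ergodic, by the usual argument. Indeed, for increasing local events $X,Y$
and a far shift $Y'$ of $Y$,
\[
\phi^1_s(X)\phi^1_s(Y)\le\phi^1_s(X\cap Y')\le\phi^1_{R,s}(X)\phi^1_s(Y),
\]
and the same holds for $\phi^0_s$ and decreasing events.

For an interval $I\subset(-R,R)$ of the floor we define two increasing
events.
\begin{itemize}
\item $\Arm_R(I)$: an open path joins $I$ to $\partial B_R$.
\item $\Arch_R(I)$: an open path in $B_R$ joins a floor vertex $\le\min I$
to a floor vertex $\ge\max I$. We call such a path an \emph{arch} over $I$.
\end{itemize}
Put $\Arm(I)=\bigcap_R\Arm_R(I)$ and $\Arch(I)=\bigcup_R\Arch_R(I)$. We use
two standard explorations from the outside. They apply under any boundary
condition on $\partial B_R$.
\begin{itemize}
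\item[(E1)] Suppose $\Arm_R(I)$ fails, and condition on the clusters that
meet $\partial B_R$. The rest of $B_R$ contains the clusters of $I$. It
carries a free measure, which is dominated by $\phi^0_{R,s}$.
\item[(E2)] Suppose $\Arch_R(I)$ holds, and condition on the outermost arch
and the edges outside it. The edges under the arch carry a measure that is
wired along the arch, and so dominates $\phi^1_{R,s}$. Every path from $I$
to $\partial B_R$ meets the arch.
\end{itemize}

\begin{lemma}\label{lemma:wall}
There is $t\in(0,1)$ such that, as $|I|\to\infty$,
\begin{enumerate}
\item[\rm(i)] $\phi^1_{p_c}(\Arm(I))\to1$ and $\phi^0_{p_c}(\Arch(I))\to0$;
\item[\rm(ii)] $\phi^0_{s}(\Arm(I))\to1$ for $s>p_c$, and
$\phi^1_{s}(\Arch(I))\to0$ for $s<p_c$.
\end{enumerate}
\end{lemma}

The proof of (i) integrates over the wall parameter, as in the theory of
wetting \cite{FP}. For large $q$, walls that select neither phase were
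studied by contour methods in \cite{BKM}.

\begin{proof}
Let $e_0$ be the floor edge from $(0,0)$ to $(1,0)$. For every edge $e$ of
$I$ we have $\Arm(e)\subset\Arm(I)$ and $\Arch(I)\subset\Arch(e)$. By
ergodicity it therefore suffices to show, in each case, that $\Arm(e_0)$ or
$\Arch(e_0)^c$ has positive probability.

(i) Put
$\Delta_R(t)=\phi^1_{R,p_c}(e_0\text{ open})-\phi^0_{R,p_c}(e_0\text{ open})$.
This decreases to a limit $\Delta(t)$. By (E1) and (E2),
\[
\Delta_R(t)\le\phi^1_{R,p_c}(\Arm_R(e_0)),\qquad
\Delta_R(t)\le\phi^0_{R,p_c}(\Arch_R(e_0)^c).
\]
Both events decrease in $R$. So $\phi^1_{p_c}(\Arm(e_0))$ and
$\phi^0_{p_c}(\Arch(e_0)^c)$ are at least $\Delta(t)$. It remains to find
$t$ with $\Delta(t)>0$.

We work on $\Z^2$ at $p_c$. Let $Q=[0,L]\times[0,h]$, and let $X$ be the
event that $Q$ has an open left-right crossing. By (K3), the free
probability of $X$ is at most $C(h+1)e^{-cL}$. By (K3) and FKG, its wired
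probability is at least $(1-Ce^{-ch})^L$. Fix a large $h\ge2$. Then for all
large $L$, and every sufficiently large box around $Q$, the free and wired
measures $\varphi^0,\varphi^1$ of that box satisfy
$\varphi^1(X)\ge e^{cL/2}\varphi^0(X)$.

For a set $\eta$ of edges of $Q$, write $\varphi^i(\eta)$ for the
probability that $\eta$ is the set of open edges of $Q$. Let
$\Psi(\eta)=\varphi^1(\eta)/\varphi^0(\eta)$. The density of $\varphi^1$
with respect to $\varphi^0$ is increasing. Hence so is its conditional
expectation $\Psi$. It follows that $\Psi(\varnothing)\le1$ and
$\Psi(E(Q))\ge e^{cL/2}$. Let $\mathcal C$ be the boundary cycle of $Q$. If
$\mathcal C$ is open, the inner edges have the same law under both measures.
So $\Psi(\mathcal C)=\Psi(E(Q))$. Now define
\[
Y^i(t)=\sum_{\eta\subset\mathcal C}\Bigl(\frac t{p_c}\Bigr)^{|\eta|}
\Bigl(\frac{1-t}{1-p_c}\Bigr)^{|\mathcal C\setminus\eta|}\varphi^i(\eta).
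\]
Let $\varphi^i_t$ be the measure with the inner edges of $Q$ deleted and
parameter $t$ on $\mathcal C$. The ratio $Y^1/Y^0$ equals
$\Psi(\varnothing)$ at $t=0$ and $\Psi(\mathcal C)$ at $t=1$.
Differentiating its logarithm gives
\[
\frac{cL}2\;\le\;\sum_{e\in\mathcal C}\int_0^1
\frac{\varphi^1_t(e\text{ open})-\varphi^0_t(e\text{ open})}{t(1-t)}\,dt .
\]
Each integrand is at most $q-1$ by \eqref{eq:energy}. Fix $R$. All but
$O(R+h)$ edges of $\mathcal C$ play the role of $e_0$ in a copy of $B_R$
that rests on the top or bottom side of $Q$. For these edges the numerator
is at most $\Delta_R(t)$. Letting $L\to\infty$, we get
\[
\int_0^1\frac{\Delta_R(t)}{t(1-t)}\,dt\ge\frac c4 .
\]
By dominated convergence the same holds for $\Delta$. So $\Delta(t)>0$ for
some $t$.

(ii) Let $s<p_c$. An arch over $e_0$ uses an edge from $(0,y)$ to $(1,y)$,
and it joins $(0,y)$ to the floor. By (K4), for large $y_0$ there is
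probability at least $1/2$ that no $(0,y)$ with $y\ge y_0$ is connected to
distance $y-1$. By FKG, with positive probability this happens and the edges
from $(0,y)$ to $(1,y)$ with $y<y_0$ are closed as well. Then there is no
arch.

Let $s>p_c$. If the segment from $(0,0)$ to $(0,y_0)$ is open and its
cluster is finite, then a dual path crosses the vertical axis above height
$y_0$ and runs to the floor. The dual half of (K4) and FKG now give
$\phi^0_s(\Arm(e_0))>0$ in the same way.
\end{proof}

\subsection{Switches without size bounds}

Fix $t$ as in Lemma~\ref{lemma:wall}, and let $s$ range over a compact
neighborhood of $p_c$ in $(0,1)$. By \eqref{eq:energy} there is $\kappa>0$
such that every edge takes either state with conditional probability at
least $\kappa$. Let $\psi_{n,s}$ be the random-cluster measure of the
cylinder $(\Z/n\Z)\times\{0,\dots,n\}$, with parameter $t$ on the floor and
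$s$ elsewhere. The cylinder is a plane graph, and the floor bounds a face.

The next lemma says that an interface is unlikely to end in a given window.
Its proof is a counting argument in the style of Burton and Keane \cite{BK}.

\begin{lemma}\label{lemma:dichotomy}
For every floor interval $I$ and every $\eta>0$ there is $R$ such that
\[
\psi_{n,s}\bigl(\Arm_R(I)\setminus\Arch_R(I)\bigr)\le\eta
\]
for all $s$ and all large $n$.
\end{lemma}

\begin{proof}
Let $\Sigma_h$ consist of rows $0,\dots,h$ of the cylinder, without the
horizontal edges of row $h$. Call a cluster of the configuration in
$\Sigma_h$ \emph{crossing} if it meets rows $0$ and $h$. Let $X_h\le n$ be
the number of crossing clusters. Every crossing cluster of $\Sigma_{h+1}$
contains one of $\Sigma_h$, so $X_h$ is non-increasing.

Condition on $\Sigma_h$ and suppose $X_h=x\ge2$. Each crossing cluster has a
vertex in row $h$ such that the next vertex to the right that lies in a
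crossing cluster lies in a different one. This gives $x$ edge-disjoint
segments of row $h$, and at least $x/2$ of them have length at most $2n/x$.
If $j$ of the segments are open, then $X_{h+1}\le x-j/2$. Hence, for
$\delta>0$ and $n\ge2/\delta$,
\[
\E[X_h-X_{h+1}]\;\ge\;\tfrac14\,\delta n\,\kappa^{2/\delta}\,
\psi_{n,s}(X_h\ge\delta n).
\]
Summing over heights and using monotonicity, we find
\[
\frac{\E X_h}{n}\;\le\;\delta+\frac{4}{(h-1)\,\delta\,\kappa^{2/\delta}}.
\]
So we can fix $h$ with $2|I|\,\E X_h/n\le\eta/2$ for all $s$ and all large
$n$. Here $|I|$ is the number of vertices of $I$.

The $h$ edges of $\Sigma_h$ between two adjacent columns are all closed with
conditional probability at least $\kappa^h$. So we can choose $R>h$ such
that, with probability at least $1-\eta/2$, no cluster of $I$ in $\Sigma_h$
reaches the columns $\pm R$. Suppose that this holds and that
$\Arm_R(I)\setminus\Arch_R(I)$ occurs. Then $I$ meets a crossing cluster
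contained in $B_R$. Since this cluster contains no arch over $I$, its
leftmost or its rightmost floor vertex lies in $I$.

At most $2X_h$ vertices are the leftmost or rightmost floor vertex of a
crossing cluster that spans fewer than $n/2$ columns. By rotation
invariance, $I$ contains such a vertex with probability at most
$2|I|\,\E X_h/n\le\eta/2$.
\end{proof}

\begin{lemma}\label{lemma:base}
Let $K\ge2$ and $\eps>0$. For every $a\in[1,q^K]$ there is a
$(K,a,\eps)$-switch. Its underlying graph does not depend on $a$, and its
weights lie in a compact set that depends only on $q$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small. By Lemma~\ref{lemma:wall}(i), choose $J$ such that a
floor interval with $J$ edges has an arm with $\phi^1_{p_c}$-probability
greater than $1-\eta/K$. Put $\eta'=\eta\kappa^{KJ}$. By the same lemma, we
can place $K$ such intervals $I_1,\dots,I_K$ so far apart that each gap
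between them has an arch with $\phi^0_{p_c}$-probability less than
$\eta'/K$. A path between two of the intervals is an arch over a gap. Hence,
for every $B_R$ that contains the intervals,
\begin{align}
\phi^1_{R,s}\bigl(\Arm_R(I_j)\text{ for all }j\bigr)&>1-\eta
&&\text{if }s\ge p_c,\label{eq:wired}\\
\phi^0_{R,s}\bigl(\text{two of the $I_j$ are connected}\bigr)&<\eta'
&&\text{if }s\le p_c.\label{eq:free}
\end{align}

Let $\bar\psi$ be $\psi_{n,s}$ conditioned on all edges of $I_1,\dots,I_K$
being open. Then $\bar\psi\le\kappa^{-KJ}\psi_{n,s}$. Moreover $\bar\psi$ is
the measure of the gadget obtained by contracting each $I_j$ to a terminal.
Let $I$ be any interval containing all the $I_j$. Take $R=R(I)$ from
Lemma~\ref{lemma:dichotomy} with $\eta'$, and let $n$ be large. That lemma,
(E1) and (E2) give
\begin{equation}\label{eq:three}
\begin{aligned}
\bar\psi\bigl(\Arm_R(I)\setminus\Arch_R(I)\bigr)&\le\eta,\\
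\bar\psi\bigl(\Arm_R(I)^c,\ \text{not }\off\bigr)&\le\eta
&&\text{if the bound in \eqref{eq:free} holds},\\
\bar\psi\bigl(\Arch_R(I),\ \text{not }\on\bigr)&\le\eta
&&\text{if the bound in \eqref{eq:wired} holds}.
\end{aligned}
\end{equation}
For the last line, note that conditioning edges to be open preserves the
domination in (E2). Also, an arm from $I_j$ connects $I_j$ to the arch.

We apply \eqref{eq:three} with three choices of $I$. First let $I$ be the
smallest possible interval. Probabilities in the finite box $B_{R(I)}$ are
continuous in $s$. So there are $s_-<p_c<s_+$ such that, for this box, the
bounds in \eqref{eq:wired} and \eqref{eq:free} both hold on all of
$[s_-,s_+]$. Thus
\[
\bar\psi(\text{defect})\le3\eta\qquad\text{for all }s\in[s_-,s_+].
\]

Next let $s=s_-$. By Lemma~\ref{lemma:wall}(ii) take $I$ so long that
$\phi^1_{s}(\Arch(I))<\eta'$. The cylinder contains arbitrarily large boxes
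as $n\to\infty$, so $\psi_{n,s}(\Arch_R(I))\le\eta'$ for large $n$. Then
$\bar\psi(\Arm_R(I))\le2\eta$, and hence $\bar\psi(\off)\ge1-3\eta$.

Finally let $s=s_+$, and take $I$ with $\phi^0_s(\Arm(I))>1-\eta'$. For
large $n$ we get $\bar\psi(\Arch_R(I))\ge1-2\eta$, and hence
$\bar\psi(\on)\ge1-3\eta$.

Fix $n$ large enough for all three choices. We have
$\bar\psi(\xi)\propto q^{|\xi|}Z(\xi)$, where $|\xi|$ is the number of
classes. So the activity is $q^{K-1}\bar\psi(\on)/\bar\psi(\off)$. For small
$\eta$ this is below $1$ at $s_-$ and above $q^K$ at $s_+$. Hence it equals
$a$ for some $s\in[s_-,s_+]$. For this $s$ we have
$\bar\psi(\on)\le q\,\bar\psi(\off)$, so $\bar\psi(\off)\ge(1-3\eta)/(1+q)$.
Therefore
\[
\sum_{\xi\text{ defect}}\frac{Z(\xi)}{Z(\off)}
\le\frac{3\eta\,q^K(1+q)}{1-3\eta},
\]
which is at most $\eps$ for small $\eta$.
\end{proof}

\subsection{Arrays of switches}

Let $\Lambda$ be a rectangular grid graph with at least two rows and two
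columns. We call its $N$ vertices \emph{cells}. In cell $i$ we place a
$(4k,a_i,q^{-4k})$-switch, drawn in a square with $k$ terminals on each
side. We glue adjacent squares by identifying the $k$ facing pairs of
terminals. The result is a plane graph, an \emph{array}, and the former
terminals are its \emph{ports}.

A port is \emph{outer} if it belongs to only one cell. We allow two
modifications. Outer ports of the same cell may be identified. Also, some
outer ports may be \emph{marked}, and marked ports may be identified with
each other. A configuration $A$ has weight $\prod_{e\in A}w_e$ times a
factor $q$ for each component without a marked port.

Let $\xi_i(A)$ be the partition that the edges of cell $i$ induce on its
$4k$ terminals, before any identification. Let $S$ be the set of cells that
are on, and $D$ the set of cells with a defect. Write $W(S,D)$ for the total
weight of the configurations with given $S$ and $D$, normalized by
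$W(\varnothing,\varnothing)=1$. Let $t_i$ be the number of distinct unmarked
ports of cell $i$, and put
\begin{equation}\label{eq:b}
\theta=q^{-k/2},\qquad b_i=a_i\,q^{k\deg_\Lambda(i)/2-t_i}.
\end{equation}
Let $\partial S$ be the set of edges of $\Lambda$ with exactly one end in
$S$. Let $\chi(S)$ be the number of components of $S$ in $\Lambda$ that have
no marked port. The next lemma says that an array behaves like an Ising
model at very low temperature, with external fields $b_i$.

\begin{lemma}\label{lemma:array}
We have
\[
W(S,\varnothing)=q^{\chi(S)}\,\theta^{|\partial S|}\prod_{i\in S}b_i
\qquad\text{and}\qquad
W(S,D)\le q^{-4k|D|}\,W(S,\varnothing).
\]
\end{lemma}

\begin{proof}
The configurations with given $(\xi_i)$ have total weight
$q^{y}\prod_iZ_i(\xi_i)$. Here $y$ is the number of classes without a marked
port in the partition of the ports that the $\xi_i$ generate.

Let $e(S)$ be the number of edges of $\Lambda$ inside $S$. The cells of $S$
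contain $\sum_{i\in S}t_i-k\,e(S)$ unmarked ports. Switching $S$ on replaces
these singleton classes by $\chi(S)$ unmarked classes. The formula now
follows from $2e(S)=\sum_{i\in S}\deg_\Lambda(i)-|\partial S|$. Changing a
cell from off to a defect cannot increase $y$, which gives the inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:switch}}

Lemma~\ref{lemma:base} gives the case $k=k_0$ for any $k_0$, with a suitable
$C$. We show how to pass from $k$ to $2k$ once $k$ is large in terms of $q$.
The scheme follows the classical idea of building reliable components from
unreliable ones \cite{MS}. Below, $o(\cdot)$ refers to $k\to\infty$ and is
uniform in the target activity $a\in[1,q^{8k}]$.

\emph{Construction.} Let $M=40$. Take an array with $M$ rows and $16kM$
columns, so that $N=16kM^2$. Split the columns into $16k$ blocks of $M$
consecutive columns. In each odd block, mark one top port in each of the $M$
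top cells, and identify these ports. The resulting $8k$ vertices lie on the
outer face. They are the new terminals.

Put $b=(a/2)^{1/N}\in[1/2,q]$, and choose the $a_i$ so that $b_i=b$ for all
$i$. Since $t_i\in\{4k-1,4k\}$ and $2\le\deg_\Lambda(i)\le4$, we have
$a_i\in[1,q^{4k}]$. So the required switches exist.

\emph{Weights.} Call $j=|\partial S|+|D|$ the \emph{order} of $(S,D)$. A set
$S$ is determined by $\partial S$ up to complementation. So at most
$2(3N)^j$ pairs have order $j$. We have $\chi(S)\le|\partial S|$, also for
$S=\Lambda$. Thus Lemma~\ref{lemma:array} gives
$W(S,D)\le(q\theta)^j\,b^{|S|}$. Since $b^{|S|}\le q^{8k}$, the pairs of
order at least $M$ have total weight at most
\begin{equation}\label{eq:high}
2q^{8k}\sum_{j\ge40}(3Nq\theta)^j\;\le\;4(3Nq)^{40}q^{-12k}\;=\;o(q^{-8k}).
\end{equation}

Now let $j<M$. Call a row or column \emph{clean} if it contains no cell of
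$D$ and no edge of $\partial S$. A clean line is entirely on or entirely
off. Fewer than $M$ rows and fewer than $M$ columns are not clean. So there
is a clean row, and every block contains a clean column. All clean columns
cross the clean row and so share its state. There are two cases.
\begin{itemize}
\item The clean lines are on. Then they connect all new terminals. Also
$|S|\ge N-M^2$, so $b^{|S|}\le q^{M^2}a/2$.
\item The clean lines are off. Then the clean columns of the even blocks
separate the new terminals from each other. Also $|S|\le M^2$, so
$b^{|S|}\le q^{M^2}$.
\end{itemize}
In particular, the new gadget has a defect only if $j\ge M$. The two pairs
of order $0$ have weights $1$ and $a/2$. Since
$\sum_{j\ge1}(3Nq\theta)^j=o(1)$, all other pairs contribute $o(1)$ to
$Z(\off)$ and $o(a)$ to $Z(\on)$.

\emph{Tuning.} Add an edge of weight $w\in[1,q]$ between two neighboring
bottom ports of one bottom cell. It multiplies each contribution by at most
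$1+q$. It does not affect the two conclusions for $j<M$, because it cannot
cross a column that is off. It multiplies the weight of the all-off state by
$1+w/q$ and that of the all-on state by $1+w$. So the new activity is
\[
\frac a2\cdot\frac{1+w}{1+w/q}\,\bigl(1+o(1)\bigr).
\]
The middle factor is $2q/(q+1)<2$ at $w=1$ and $(1+q)/2>2$ at $w=q$. By
continuity, some $w$ gives activity exactly $a$. By \eqref{eq:high} we
obtain an $(8k,a,q^{-8k})$-switch, provided $k\ge k_0(q)$.

\emph{Size and width.} The new switch has at most $Nq^{Ck}+1\le q^{2Ck}$
edges if $C$ is large. List the cells column by column, each in its own best
order, and list the extra edge right after its cell. A non-terminal vertex
that meets both listed and unlisted edges is either an inner vertex of the
current cell or a port of the current column. So the width is at most
$Ck+4kM\le2Ck$ if $C\ge160$. \qed

\section{Identifying vertices of a planar graph}\label{sec:ident}

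By Lemma~\ref{lemma:HS}, identifying two vertices changes $\gamma$ by a
factor of at most $q$. We now show that this loss can be incurred $2n$ times
over, up to a polynomial factor, starting from a rapidly mixing planar
graph.

\begin{theorem}\label{th:ident}
Let $q>4$ and $p\in(0,1)$. There is $C$ such that the following holds for
every $n\ge2$. There is a graph $G_0$ with at most $n^C$ edges, drawn in a
disc, with $n$ triples of vertices on $n$ disjoint arcs of the boundary
circle. If $G_j$ is obtained by merging each of the first $j$ triples into
one vertex, then
\[
\gamma(G_0)\ge n^{-C}\qquad\text{and}\qquad\gamma(G_n)\le n^Cq^{-2n}.
\]
Moreover, $G_0$ arises from a graph containing the triples by replacing all
edges with networks of one type, which may be chosen as P or S.
\end{theorem}

We use an array whose typical states are on to the left of a vertical
interface and off to its right. In $G_0$ the interface is pushed back into
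the left side. Merging the triples creates a trap for it at the right side.

\subsection{The construction}

Take an array with $n$ rows, $4n$ columns and no marked ports, so $N=4n^2$.
Let $k$ be the least value in Theorem~\ref{th:switch} with
\[
\theta=q^{-k/2}\le\frac1{4Nq^3}.
\]
Then $q^k\le n^C$. Choose the activities so that
\[
b_i=\begin{cases}
\theta^{-1}q^{-2}&\text{in the first column},\\
\theta&\text{in the last column},\\
1&\text{otherwise}.
\end{cases}
\]
By \eqref{eq:b}, all $a_i$ lie in $[1,q^{4k}]$.

Replace each edge by a network from Lemma~\ref{lemma:network}, where
$1/\delta$ is the number of edges of the array. This gives $G_0$. It has at
most $n^C$ edges, and each cell has linear width $O(k)$. Up to a common
factor, the replacement changes each $W(S,D)$ by a factor in $[e^{-1},e]$.
We keep the notation $W$ for the values before the replacement.

The $n$ triples consist of three outer ports on the right side of each cell
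of the last column. We also need an auxiliary graph $G_*$. It is obtained
from $G_0$ by merging three outer ports on the left side of each cell of the
first column. Merging three ports of cell $i$ lowers $t_i$ by $2$, and so
multiplies $b_i$ by $q^2$.

For $S\subset\Lambda$, let $l$ and $r$ be the numbers of its cells in the
first and last column. Let $v$ be the number of vertical edges in
$\partial S$. Reading all rows from left to right, let $u$ be the number of
steps into $S$ and $d$ the number of steps out of $S$. Then $r-l=u-d$ and
$|\partial S|=v+u+d$. Hence
\[
U(S):=|\partial S|-l+r=v+2u .
\]
By Lemma~\ref{lemma:array},
\begin{equation}\label{eq:weights}
W(S,\varnothing)=q^{\chi(S)}\,\theta^{U(S)}\times
\begin{cases}1&\text{in }G_*,\\ q^{2(u-d)}&\text{in }G_n.\end{cases}
\end{equation}
Summing over $D$ multiplies these weights by at most $(1+q^{-4k})^N\le2$.

\begin{lemma}\label{lemma:sum}
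$\sum_{S\subset\Lambda}q^{\chi(S)}(q^2\theta)^{U(S)}\le8qN$.
\end{lemma}

\begin{proof}
In each component of $S$, take the top cell of its leftmost column. Unless
this is the top left corner of $\Lambda$, it is the end of a step into $S$
or lies just below a vertical edge of $\partial S$. Hence
$\chi(S)\le U(S)+1$.

The set $S$ is determined by the state of that corner, the vertical edges of
$\partial S$, and the edges of $\partial S$ in the top row. These are at most
$v+2u+1$ edges. So at most $2(2N)^{j+1}$ sets have $U(S)=j$. The sum is
therefore at most $4qN\sum_{j\ge0}(2Nq^3\theta)^j\le8qN$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ident}}

\emph{The upper bound for $G_n$.} We claim that
\begin{equation}\label{eq:claim}
u-d\le U(S)-n\qquad\text{whenever }|S|=N/2+1 .
\end{equation}
If no row is constant, then $u+d\ge n$, and so $u-d\le2u-n$. Suppose instead
that some row is constant. On average a row has $2n+1/n$ cells in $S$. So
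some other row differs from the constant one in at least $2n$ columns. Then
$v\ge2n$, and $u-d\le u\le U(S)-2n$. This proves \eqref{eq:claim}.

By \eqref{eq:weights}, \eqref{eq:claim} and Lemma~\ref{lemma:sum}, the event
$\{|S|=N/2+1\}$ has weight at most $CNq^{-2n}$. Let $f$ be the indicator of
$\{|S|>N/2\}$. Opening an edge increases $|S|$ by at most one. So in this
normalization $\EE(f)\le CmNq^{-2n}$, where $m$ is the number of edges. The
all-off and all-on states both have weight at least $e^{-1}$, so
$\Var(f)\ge c$. Hence $\gamma(G_n)\le n^Cq^{-2n}$.

\emph{A hitting time in $G_*$.} Consider the block dynamics in which each
cell, at rate one, resamples all its edges from their conditional law. This
law depends on the other cells only through their partitions. So
$\xi=(\xi_i)$ is itself a reversible Markov chain. Let $\pi$ be its
stationary distribution for $G_*$. Two states $\xi,\xi'$ that differ in one
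cell are joined by a conductance of at least $\pi(\xi)\pi(\xi')$.

Go from all-on to all-off by switching the cells off one at a time. Take the
columns from right to left, and each column from top to bottom. Every state
on this path has $D=\varnothing$ and $U(S)\le1$. By \eqref{eq:weights} and
Lemma~\ref{lemma:sum}, its probability is at least $c\theta/N$. By the
commute time identity \cite[Ch.~10]{LP}, the expected time to go from all-on
to all-off is at most the resistance of this path, which is at most
\[
T:=CN^3\theta^{-2}\le n^{C}.
\]

\emph{A hitting time in $G_0$.} The graphs $G_0$ and $G_*$ have the same
edges, and $G_*$ has more identifications. By the comparison between
boundary conditions, their block dynamics can be coupled so as to preserve
the inclusion of the first configuration in the second. Start the chain on
$G_*$ with all edges open, so that all cells are on. Start the chain on
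$G_0$ anywhere. When the former reaches all-off, so has the latter. Thus, on
$G_0$, the expected time to reach all-off is at most $T$ from every
configuration.

\emph{The lower bound for $G_0$.} All expectations now refer to the measure
of $G_0$. Let $A_{-i}$ be the configuration outside cell $i$. The block
dynamics has Dirichlet form
\[
\DD(f)=\sum_i\E\Var(f\mid A_{-i}).
\]
The Green operator of the chain killed at all-off has row sums at most $T$,
so its spectral radius is at most $T$. Hence $\Var(F)\le T\,\DD(F)$ for
every $F$ that is constant on the event all-off.

Given $f$, apply this to $F=\E[f\mid\xi]$. The projections $\E[\,\cdot\mid\xi]$
and $\E[\,\cdot\mid A_{-i}]$ commute, since their product is the conditional
expectation given $(\xi_j)_{j\ne i}$. Therefore $\DD(F)\le\DD(f)$. Given
$\xi$, the cells are independent. So the Efron--Stein inequality gives
\[
\E\Var(f\mid\xi)\le\sum_i\E\Var(f\mid\xi,A_{-i})\le\DD(f).
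\]
Adding the two bounds, we get $\Var(f)\le(1+T)\,\DD(f)$.

Finally, the law of cell $i$ given $A_{-i}$ is the random-cluster measure of
that cell alone, reweighted by a factor in $[q^{-4k},1]$. The cell has linear
width $O(k)$ and at most $n^C$ edges. By (K2) and Lemma~\ref{lemma:HS}, this
law has $\gamma\ge n^{-C}$. Hence $\DD(f)\le n^C\EE(f)$, and so
$\gamma(G_0)\ge n^{-C}$ with a larger $C$. \qed

\section{Graphs of higher genus}\label{sec:genus}

We now turn vertex identifications into handles. A second lemma ensures that
the resulting embeddings have minimum genus, as \eqref{eq:ullrich} requires.

\subsection{Technical lemmas}

Let $G$ be embedded in $\Sg_g$. For $A\subset E$, let $A^\dag$ be the set of
duals of the edges outside $A$. Let $z(A)=|A|-|V|+c(A)$ be the number of
independent cycles in $A$. We regard the dual model as a measure $\mu^\dag$
on the sets $A$. With $w=p/(1-p)$,
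\begin{equation}\label{eq:both}
\mu(A)\propto(w/q)^{|A|}\,q^{z(A)},\qquad
\mu^\dag(A)\propto(w/q)^{|A|}\,q^{c(A^\dag)} .
\end{equation}
When an edge is added to $A$, each of $z(A)$ and $c(A^\dag)$ increases by
$0$ or $1$.

\begin{lemma}\label{lemma:upper}
For $q\ge1$ we have $q^{-2g}\le\gamma(G)/\gamma^\dag(G)\le q^{2g}$.
\end{lemma}

\begin{proof}
As in \cite[Cor.~5.13]{U}, consider $\rho(A)=z(A)-c(A^\dag)+1$. We have
$\rho(\varnothing)=0$, and $\rho(E)=2g$ by Euler's formula. If adding $e$
increases $c(A^\dag)$, then $A\cup e$ contains the boundary of a union of
faces, and this boundary contains $e$. So $e$ lies on a cycle of $A\cup e$,
and $z$ increases too. Thus $\rho$ is non-decreasing, and
$0\le\rho\le2g$. Since $\mu\propto q^\rho\mu^\dag$, Lemma~\ref{lemma:HS}
applies.
\end{proof}

The gluing in the next lemma is familiar from the enumeration of one-face
maps; see Chapuy \cite{C}.

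\begin{lemma}\label{lemma:glue}
Let $G_0,\dots,G_n$ be as in Theorem~\ref{th:ident}. For $0\le i\le j\le n$,
the graph $G_j$ has an embedding in $\Sg_{j-i}$ with
$\gamma^\dag(G_j)=\gamma(G_i)$.
\end{lemma}

\begin{proof}
Take three corners of one face of an embedded graph, at distinct vertices.
They cut the boundary walk of the face into walks $Q_1,Q_2,Q_3$. Cut the
cyclic edge orders of the three vertices at these corners and concatenate
them. This merges the vertices, and it can be done in two cyclic orders.

In one order, each $Q_h$ closes up into a face of its own. We lose two
vertices and gain two faces, so the genus is unchanged. In the other order
the three walks form the single face $Q_1Q_3Q_2$, so the genus grows by one.
In that case every edge borders the same faces as before, so the dual graph
is unchanged.

Use the outward corners of the triples in $G_0$. The triples lie on disjoint
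arcs, so after either operation the remaining ones still lie on a common
face. Merge the first $i$ triples in the first way and the next $j-i$ in the
second way. Then the dual of $G_j$ is a planar dual of $G_i$. The claim
follows from the case $g=0$ of Lemma~\ref{lemma:upper}.
\end{proof}

\begin{lemma}\label{lemma:rigid}
Let $q\ge1$ and $\eps\in(0,1)$. Let $G$ be a simple graph with $m\ge2$ edges,
embedded in $\Sg_g$. Then there is a simple graph $G'$ of genus exactly $g$,
embedded in $\Sg_g$ and with at most $Cm^2/\eps$ edges, such that
\[
\frac{\gamma(G')}{\gamma(G)},\ \frac{\gamma^\dag(G')}{\gamma^\dag(G)}
\;\in\;[e^{-\eps},e^{\eps}].
\]
\end{lemma}

\begin{proof}
Each face has a boundary walk $v_1,\dots,v_h$ with $h\ge3$. Insert a cycle
$u_1,\dots,u_h$ and a central vertex. Join each $u_i$ to $v_i$, to $v_{i+1}$
and to the center. This adds $8m$ edges in total and gives a simple
triangulation of $\Sg_g$. By Euler's formula it has too many edges to embed
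in a surface of smaller genus. Subdivide each new edge into a path of length
$\ell$. The resulting graph $G'$ still has genus $g$.

We treat both measures in \eqref{eq:both} at once. The edges of a new path
that is not completely open lie on no open cycle, so they do not affect $z$.
They do not affect $c(A^\dag)$ either, since their duals are parallel and at
least one of them is present. Number the new paths $1,\dots,8m$. Let $\pi_j$
be the measure \eqref{eq:both} of $G'$, except that the paths after the
$j$th count as closed in $z(A)$ or $c(A^\dag)$.

Then $\pi_{8m}$ is the measure of $G'$. The measure $\pi_0$ is the product of
the measure of $G$ with independent edges, each open with probability
$\hat p=w/(w+q)$. So $\gamma(\pi_0)$ is $\gamma(G)$ or $\gamma^\dag(G)$,
respectively.

Fix $j$ and normalize $\pi=\pi_{j-1}$ to a probability measure. Under $\pi$,
the edges of path $j$ are independent of each other and of all other edges.
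Let $O$ be the event that this path is open. We can scale $\pi'=\pi_j$ so
that $\pi'=\pi$ outside $O$ and $\pi\le\pi'\le q\pi$ on $O$.

For $A\in O$ and an edge $e$ of the path,
\[
f(A)^2\le2f(A\setminus e)^2+2\bigl(f(A)-f(A\setminus e)\bigr)^2 .
\]
Here $\pi(A)=\frac{\hat p}{1-\hat p}\pi(A\setminus e)$, and the coefficient
of this pair in $\EE_\pi$ is $(1-\hat p)\pi(A)$. The sets $A\setminus e$ are
all distinct. Averaging over $e$ and summing over $A$ gives
\[
\sum_{A\in O}\pi(A)f(A)^2\le\delta\bigl(\E_\pi f^2+\EE_\pi(f)\bigr),
\qquad\delta=\frac2{\ell(1-\hat p)} .
\]
Take $f$ with $\E_\pi f=0$. Since $\gamma(\pi)\le1$ and
$\EE_\pi\le\EE_{\pi'}$, we obtain
\[
\Var_{\pi'}(f)\le(1+2q\delta)\,\EE_{\pi'}(f)/\gamma(\pi).
\]
So $\gamma(\pi')\ge\gamma(\pi)/(1+2q\delta)$.

Conversely, $\gamma(\pi)$ is attained by a function $f$ that does not depend
on path $j$. It satisfies $\EE_{\pi'}(f)\le(1+q\hat p^{\,\ell})\EE_\pi(f)$
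and $\Var_{\pi'}(f)\ge\Var_\pi(f)$. So
$\gamma(\pi')\le(1+q\hat p^{\,\ell})\gamma(\pi)$. The choice
$\ell=\lceil Cm/\eps\rceil$ makes the total change over the $8m$ steps at
most $e^{\pm\eps}$.
\end{proof}

\subsection{The result}

\begin{theorem}\label{th:exact}
Let $p\in(0,1)$ and $q\ge1$. For every graph embedded in $\Sg_g$, the ratio
$\lambda(\PHB)/\lambda(\PHB^\dag)$ lies in $[q^{-2g},q^{2g}]$. If $q>4$ and
$g\ge1$, then its infimum and supremum over simple graphs of genus $g$,
embedded in $\Sg_g$, are the endpoints of this interval.
\end{theorem}

\begin{theorem}\label{th:poly}
Let $q>4$ and $p\in(0,1)$. For every $g\ge2$, some simple graph of genus $g$
with at most $g^C$ edges has an embedding in $\Sg_g$ with
$\lambda(P)\ge g^{-C}$ and $\lambda(P^\dag)\le g^Cq^{-2g}$. Here $P$ is any
of $\PHB$, $\PSB$ and, for integer $q$, $\PSW$. There are also such graphs
with the roles of $P$ and $P^\dag$ exchanged.
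\end{theorem}

\begin{proof}[Proof of Theorems~\ref{th:exact} and~\ref{th:poly}]
The first assertion of Theorem~\ref{th:exact} is Lemma~\ref{lemma:upper}.
Now let $q>4$, $n\ge2$ and $0\le i\le n-g$. We construct graphs $G'$ of
genus $g$ in two ways.

(a) Apply Theorem~\ref{th:ident} with parameter $p^*$ and type~S networks.
Embed $G_{i+g}$ in $\Sg_g$ by Lemma~\ref{lemma:glue}. Its dual is a simple
graph, and the dual parameter of $p^*$ is $p$. Apply Lemma~\ref{lemma:rigid}
to this dual. Up to factors $e^{\pm\eps}$, the resulting graph has
\[
\gamma(G')=\gamma(G_i),\qquad\gamma^\dag(G')=\gamma(G_{i+g}).
\]

(b) Apply Theorem~\ref{th:ident} with parameter $p$ and type~P networks.
Then $G_{i+g}$ is simple. Embed it by Lemma~\ref{lemma:glue} and apply
Lemma~\ref{lemma:rigid} to it. Up to factors $e^{\pm\eps}$,
\[
\gamma(G')=\gamma(G_{i+g}),\qquad\gamma^\dag(G')=\gamma(G_i).
\]

For Theorem~\ref{th:poly}, take $n=g$, $i=0$ and $\eps=1/2$. Then $G'$ has
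$\mathrm{poly}(g)$ edges. The bounds for $\PHB$ follow from
Theorem~\ref{th:ident}, and those for the other chains follow from (K1).

For Theorem~\ref{th:exact}, fix $g$ and take $n=gL$ with $L$ large. By
Theorem~\ref{th:ident},
\[
\prod_{h=0}^{L-1}\frac{\gamma(G_{hg})}{\gamma(G_{hg+g})}
=\frac{\gamma(G_0)}{\gamma(G_n)}\;\ge\;(gL)^{-2C}\,q^{2gL}.
\]
So for some $i=hg$ we have
$\gamma(G_i)/\gamma(G_{i+g})\ge(gL)^{-2C/L}q^{2g}$. Let $L\to\infty$ and
$\eps\to0$. Construction (a) gives the supremum and (b) gives the infimum.
\end{proof}

\subsection{Three and four colors, and logarithmic genus}

If the exact rate is not required, a known non-planar bottleneck can replace
the switches.

\begin{theorem}\label{th:three}
Let $q\ge3$ be an integer and $p\in(0,1)$. For every sufficiently large
multiple $g$ of $5$ there is a simple graph of genus $g$ with $m\le Cg^2$
edges, embedded in $\Sg_g$, such that
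\[
\lambda(\PHB)\ge c/m\qquad\text{and}\qquad\lambda(\PHB^\dag)\le e^{-cg}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:network}, fix a type~S network with parameter $p^*$
whose activity $w$ satisfies $\beta:=4\log(1+w)\in(\beta_u,\beta_h)$. Let
$n=2g/5$. A random cubic graph is connected with high probability. So by
(K5) and (K1) there is a connected cubic graph $H$ on $n$ vertices with
$\gamma(H)\le e^{-cn}$ at parameter $1-e^{-\beta}$.

Replace each edge of $H$ by four parallel edges. By (K6), the result has an
embedding with at most two faces. It has $n$ vertices and $6n$ edges, and
$n$ is even. So by Euler's formula there are exactly two faces, and the
surface is $\Sg_g$. Replace each edge by the network, and call the embedded
graph $\tilde H$.

Each edge of $H$ has become a block of boundedly many edges with activity
$e^\beta-1$. The on/off states of the blocks follow the random-cluster
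measure of $H$. Lift a minimizer for $\gamma(H)$ to $\tilde H$. The mean
conditional variance for resampling one edge is at most that for resampling
its whole block. Hence $\gamma(\tilde H)\le C\gamma(H)\le e^{-cg}$.

The dual of $\tilde H$ is simple. It is a graph on two vertices in which
every edge has been replaced by one fixed network. After identifying the two
vertices, its measure is a product of copies of one fixed measure. So
$\gamma^\dag(\tilde H)\ge c$ by Lemma~\ref{lemma:HS}. Now apply
Lemma~\ref{lemma:rigid} with $\eps=1/2$ to the dual of $\tilde H$.
\end{proof}

\begin{corollary}\label{coro:log}
Let $q\ge3$ be an integer, $p\in(0,1)$ and $\omega(m)\to\infty$. For all
large $m$ there are graphs with $m$ edges and genus at most
$\omega(m)\log m$, with minimum genus embeddings, such that $\PHB$, $\PSB$
and $\PSW$ mix rapidly while $\PHB^\dag$, $\PSB^\dag$ and $\PSW^\dag$ do
not.
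\end{corollary}

\begin{proof}
Choose multiples $g=g(m)$ of $5$ with $g\le\omega(m)\log m$, $Cg^2\le m$ and
$g/\log m\to\infty$. Attach a pendant path to the graph of
Theorem~\ref{th:three} so that it has exactly $m$ edges. The new edges are
independent of all others in both models. So the genus, $\gamma$ and
$\gamma^\dag$ are unchanged. Thus $\lambda(\PHB)\ge c/m$, while
$\lambda(\PHB^\dag)\le e^{-cg}$ is smaller than every inverse power of $m$.
The claims for the other chains follow from (K1).
\end{proof}

\end{document}
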